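# The Exact Approximation Ratio of Pareto Optimization for Subset Selection under Restricted Strong Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto Optimization for Subset Selection (POSS) and its parallel version PPOSS often find better subsets than the greedy algorithm, yet their general guarantees only match the greedy one. We determine their worst-case ratio for choosing $k$ of $n$ variables to maximize a function whose restricted strong concavity is at least $\lambda\in(0,1)$ times its coordinate-wise smoothness. The ratio is the positive root $\alpha(\lambda)$ of
$$\int_0^{\alpha}(1-t)^{-(1-\lambda)/2}\,dt=\sqrt{\lambda\alpha}.$$
It exceeds the known bound $1-e^{-\lambda}$ and tends to 1 as $\lambda\to1$. POSS reaches $\alpha(\lambda)-\epsilon$ in $O(k^2n/\epsilon)$ expected iterations. This time bound falls linearly with up to $n$ synchronous processors, or up to $kn$ asynchronous ones that access the archive atomically. Conversely, for suitable fixed $k$ and large $n$, exceeding $\alpha(\lambda)+\epsilon$ can take PPOSS $n^{\Omega(k)}$ evaluations. For every $\lambda$, the greedy algorithm has a strictly smaller worst-case ratio on this class. The guarantee covers sparse regression, where $\lambda$ is the smallest $2k$-sparse eigenvalue. For that special case we do not prove tightness, and we prove the separation from the greedy algorithm for $\lambda\ge0.98$.

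## 1 Introduction

In subset selection, one must choose at most $k$ out of $n$ variables so that an objective is as large as possible. The problem is NP-hard already for sparse linear regression [Natarajan, 1995]. The standard approximation method is the greedy algorithm, whose ratio is at least $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio [Das and Kempe, 2011]. In statistical applications, $\gamma$ is bounded below by the quotient $\lambda$ of restricted strong concavity and coordinate-wise smoothness, which gives the ratio $1-e^{-\lambda}$ [Das and Kempe, 2011; Elenberg *et al.*, 2018].

POSS [Qian *et al.*, 2015] keeps the best subset found for each size and improves this archive by random mutation. Qian *et al.* [2016] parallelized it, proved a greedy-type guarantee with linear speedup, and left the analysis of the asynchronous version open. In the experiments of both papers, Pareto optimization is more accurate than the greedy algorithm. The general analyses, including that of Friedrich and Neumann [2015], do not explain this, because they show only that the archive can imitate greedy steps. An advantage was proved for a special family of covariance matrices [Qian *et al.*, 2015]. No constant improvement is possible in terms of $\gamma$ alone, since $1-e^{-\gamma}$ is optimal for polynomially many evaluations [Harshaw *et al.*, 2019].

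Other methods have been analyzed under curvature assumptions. Swap local search has a guarantee that is at most $\lambda^2$ in our notation [Fujii, 2020]. Adaptive sampling needs only logarithmically many rounds, but its guarantee is below the greedy one [Qian and Singer, 2019]. Further results allow more than $k$ variables [Axiotis and Sviridenko, 2021; Lin *et al.*, 2026] or concern the ridge-penalized error [Yi and Li, 2026]. To our knowledge, the best guarantees stated for exactly $k$ variables in terms of $\lambda$ alone do not exceed $\max\{1-e^{-\lambda},\lambda^2\}$.

In this paper, we find the exact worst-case ratio of the unmodified algorithms on the class of objectives with quotient at least $\lambda$ (Definition 2). For every $\lambda\in(0,1)$, we prove that

(1) POSS, PPOSS and asynchronous PPOSS with atomic archive access reach the ratio $\alpha(\lambda)-\epsilon$, where $\alpha(\lambda)>\max\{1-e^{-\lambda},\lambda^2\}$. For POSS, the expected time is at most $5/\epsilon$ times its usual budget of $2ek^2n$ iterations (Theorem 1);

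(2) polynomially many processors and iterations do not guarantee PPOSS the ratio $\alpha(\lambda)+\epsilon$ (Theorem 2);

(3) the worst-case ratio of the greedy algorithm is strictly below $\alpha(\lambda)$ (Theorem 3).

The improvement comes from deletions, which the earlier general analyses do not use. We put a price on each selected variable and show that the archive can follow local optima of the penalized problem as the price falls. Lowering an $\ell_0$ penalty gradually is a known heuristic [Soussen *et al.*, 2015], and the inequalities for single additions and deletions are standard for forward-backward methods [Zhang, 2011; Jalali *et al.*, 2011]. The new elements are a differential equation that links all prices, and instances on which it is tight.

Section 2 defines the problem and the algorithms. Section 3 proves the guarantee, Section 4 constructs the hard instances, and Section 5 concludes.

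## 2 Subset Selection

**Definition 1** (Subset Selection)**.** *Let $\ell:\mathbb R^n\to\mathbb R$ be differentiable with $\ell(0)=0$, and let $f(S)=\sup\{\ell(\beta):\operatorname{supp}\beta\subseteq S\}$. The task is to maximize $f(S)$ subject to $|S|\le k$. The optimal value is denoted by $OPT$.*

**Definition 2** (Regularity)**.** *For $\lambda\in(0,1)$, an instance is $\lambda$-regular if there is $\sigma>0$ such that, for all $\beta,\beta'$ with at most $k$ nonzero entries each,*
$$\ell(\beta')\le\ell(\beta)+\langle\nabla\ell(\beta),\beta'-\beta\rangle-\lambda\sigma\|\beta'-\beta\|^2,\tag{1}$$
*and, whenever they differ in only one coordinate,*
$$\ell(\beta')\ge\ell(\beta)+\langle\nabla\ell(\beta),\beta'-\beta\rangle-\sigma\|\beta'-\beta\|^2.\tag{2}$$

These conditions follow from the restricted strong concavity and smoothness assumed by Elenberg *et al.* [2018]. By Eq. (1), the supremum in $f(S)$ is attained when $|S|\le k$.

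Sparse regression is the case $\ell(\beta)=2b^\top\beta-\beta^\top C\beta$, where $C$ is the correlation matrix of the variables and $b$ contains their correlations with the response. Then $f=R^2$, and the instance is $\lambda$-regular with $\sigma=1$ if all principal submatrices of $C$ of order at most $2k$ have eigenvalues at least $\lambda$.

The *greedy algorithm* starts from $\emptyset$ and, $k$ times, adds a variable that increases $f$ the most.

### 2.1 The Pareto Optimization Methods

A set $S'$ *weakly dominates* $S$ if $|S'|\le|S|$ and $f(S')\ge f(S)$. It *dominates* $S$ if, in addition, one of the inequalities is strict.

All three methods keep an archive $P$, which starts as $\{\emptyset\}$ and always contains $\emptyset$. An *offspring* is obtained from a parent by flipping the membership of each variable independently with probability $1/n$. It is discarded if it is empty, has at least $2k$ variables, or is dominated by a nonempty member of $P$. Otherwise it joins $P$, and the members that it weakly dominates are removed. Thus $|P|\le2k$. The output is the best member of size at most $k$.

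- **POSS** [Qian *et al.*, 2015] draws a parent uniformly from $P$ in each iteration and processes one offspring.
- **PPOSS** [Qian *et al.*, 2016] draws one parent in each iteration, generates $N$ independent offspring on $N$ processors, and processes them all. For $N=1$ it is POSS.
- **PPOSS-asy** [Qian *et al.*, 2016] lets each of $N$ processors repeat the cycle of drawing a parent, generating an offspring and updating the shared archive.

For PPOSS-asy, we assume that draws and updates are atomic and that each cycle uses fresh randomness. An adversary who sees the past controls the timing, subject to each cycle lasting at most one unit of time, with finitely many cycles in any bounded interval.

## 3 The Approximation Guarantee

Put $\nu=2/(1-\lambda)$, and define $\alpha=\alpha(\lambda)\in(0,1)$ by
$$\int_0^\alpha(1-t)^{-1/\nu}\,dt=\sqrt{\lambda\alpha}.\tag{3}$$
The root exists and is unique, because the integral divided by $\sqrt\alpha$ increases strictly from $0$ to $2/(1+\lambda)$. The integrand is at least 1, so $\alpha\le\lambda$. The Cauchy–Schwarz inequality gives $\lambda\le\int_0^\alpha(1-t)^{\lambda-1}dt$, and hence
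$$\alpha\ge1-(1-\lambda^2)^{1/\lambda}>\max\{1-e^{-\lambda},\lambda^2\}.\tag{4}$$

| $\lambda$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $1-e^{-\lambda}$ | 0.221 | 0.393 | 0.528 | 0.593 | 0.628 |
| $\alpha(\lambda)$ | 0.228 | 0.438 | 0.669 | 0.842 | 0.981 |

With $x=(1-\alpha)^{1/\nu}$, the substitution $1-t=u^\nu$ yields
$$\int_x^1\nu u^{\nu-1}du=\alpha,\qquad\int_x^1\nu u^{\nu-2}du=\frac{2(1-x^{\nu-1})}{1+\lambda}=\sqrt{\lambda\alpha}.\tag{5}$$

### 3.1 One Flip Always Makes Progress

We construct a potential that respects domination and can be lowered by one flip until the ratio $\alpha-\epsilon$ is reached. Lemma 1 describes the local optima at a fixed price, Lemma 2 averages over prices, and Lemma 3 combines them.

Fix a $\lambda$-regular instance with $OPT>0$. By rescaling $\ell$ and $\beta$, assume $OPT=\sigma=1$. Let $\beta^*$ be an optimal vector, with support $S^*$. Fix $\epsilon\in(0,\alpha)$ and put $\Delta=\lambda\epsilon/(5k)$. For a price $c>0$, let
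$$D_c(S)=1-f(S)+c|S|.$$
Let $z_0=(1+\sqrt{1-\lambda^2})/\lambda>1$ be the larger root of $2z-\lambda z^2=\lambda$, and define
$$\chi(z)=\begin{cases}2z-\lambda z^2,&0\le z\le z_0,\\ \lambda,&z\ge z_0,\end{cases}\qquad U(c)=\min\Big\{1,\ c\sum_{i\in S^*}\chi\big(|\beta^*_i|/\sqrt c\big)\Big\}.$$
Checking the ranges $[0,1]$, $[1,z_0]$ and $[z_0,\infty)$ shows that
$$\chi(z)\ge2z-\lambda z^2\quad\text{and}\quad\chi(z)\ge\lambda-\lambda(1-z)_+^2\ge0.\tag{6}$$

**Lemma 1.** *Let $|S|<k$. If no addition or deletion of one variable lowers $D_c(S)$ by at least $\Delta$, then*
$$1-f(S)+\lambda c|S|<U(c)+\epsilon.$$

*Proof.* Let $\beta$ attain $f(S)$ and let $d=\nabla\ell(\beta)/2$, which vanishes on $S$. By Eq. (2), adding $i$ gains at least $d_i^2$ and deleting $i$ loses at most $\beta_i^2$. With $\tau=\Delta/c$, the hypothesis therefore gives $d_i^2\le c(1+\tau)$ for $i\notin S$ and $\beta_i^2\ge c(1-\tau)$ for $i\in S$. By Eq. (1),
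$$1-f(S)\le\sum_i\big[2d_i\beta_i^*-\lambda(\beta_i^*-\beta_i)^2\big].$$
We bound the $i$-th term, writing $z=|\beta_i^*|/\sqrt c$. It is zero outside $S\cup S^*$.

For $i\in S^*\setminus S$, the term is at most $c(2z\sqrt{1+\tau}-\lambda z^2)$. If this is positive, then $z\le2\sqrt{1+\tau}/\lambda$, and so $2z(\sqrt{1+\tau}-1)\le4\tau/\lambda$. In either case, Eq. (6) bounds the term by $c\chi(z)+4\Delta/\lambda$.

For $i\in S$, put $v=|\beta_i|/\sqrt c$. We have $(v-z)^2\ge(1-z)_+^2-\tau$. This is clear if $v\ge1$ or $z\ge1$, and otherwise $(1-z)^2-(v-z)^2\le1-v^2\le\tau$. By Eq. (6), the term is at most $c\chi(z)-\lambda c+\Delta$.

Since $\chi(0)=0$ and $4k\Delta/\lambda+|S|\Delta<\epsilon$, summation proves the claim for the second expression in $U(c)$. For the first, Eq. (1) with $\beta'=0$ gives $f(S)\ge\lambda\|\beta\|^2\ge\lambda(c-\Delta)|S|$. □

The next function is the penalized deficit that the archive will be able to maintain:
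$$B(c)=\int_0^1\nu u^{\nu-1}U(c/u^2)\,du.$$

**Lemma 2.** *The function $B$ is continuously differentiable on $(0,\infty)$, and*
$$B(c)-(1-\lambda)cB'(c)=U(c),\qquad B(c)\le1-\alpha+ck.$$

*Proof.* With $m=\nu/2=1/(1-\lambda)$, we have $B(c)=mc^m\int_c^\infty U(t)t^{-m-1}dt$. As $U$ is bounded and continuous, differentiation gives $cB'=m(B-U)$, which is the identity.

For the inequality, bound $U$ by its first expression when $u<x$ and by its second when $u\ge x$. Then
$$B(c)\le1-\alpha+c\sum_{i\in S^*}J\big(|\beta_i^*|/\sqrt c\big),\qquad J(\omega)=\int_x^1\nu u^{\nu-3}\chi(\omega u)\,du.$$
It suffices to show $J\le1$. For $\omega\le z_0$, Eq. (5) gives $J(\omega)=2\omega\sqrt{\lambda\alpha}-\lambda\alpha\omega^2\le1$. For $\omega\ge z_0/x$, the function $J$ is constant. In between, put $r=z_0/\omega\in(x,1)$. Then
$$J'(\omega)=2\nu r^{\nu-1}\int_{x/r}^1t^{\nu-2}(1-\lambda z_0t)\,dt.$$
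The integrand is first positive and then negative on $(0,1)$. Its integral over $(0,1)$ is $1/(\nu-1)-\lambda z_0/\nu$, which is nonpositive because
$$\lambda z_0\ge2-\lambda\ge\frac2{1+\lambda}=\frac\nu{\nu-1}.$$
Hence its integral over $(x/r,1)$ is also nonpositive, and $J$ does not increase beyond $z_0$. □

For $|S|\le k$, define
$$c(S)=\inf\{c>0:D_c(S)\le B(c)+\epsilon\},\qquad\Phi(S)=1-f(S)+c(S)|S|.$$
Set $\Phi(S)=\infty$ if no such price exists or if $|S|>k$. The algorithms never compute these quantities.

**Lemma 3.** *The potential $\Phi$ has the following properties.*

(1) *$\Phi(\emptyset)=1$, and $\Phi(S)\ge1-f(S)$.*

(2) *If $S'$ weakly dominates $S$, then $\Phi(S')\le\Phi(S)$.*

(3) *If $\Phi(S)<\infty$ and $f(S)<\alpha-\epsilon$, then flipping one suitable variable gives a set $S'$ with $\Phi(S')\le\Phi(S)-\Delta$.*

*Proof.* For $c\ge1$, no addition lowers $D_c(\emptyset)$, so Lemma 1 gives $U(c)+\epsilon>1$. Thus $B(1)+\epsilon\ge1$ and $c(\emptyset)\le1$, which proves (1). For (2), we have $D_c(S')\le D_c(S)$ for every $c$, so $c(S')\le c(S)$.

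For (3), Lemma 2 shows that every price with $D_c(S)\le B(c)+\epsilon$ satisfies
$$c(k-|S|)\ge\alpha-\epsilon-f(S)>0.$$
Therefore $|S|<k$ and $c(S)>0$. Now let $c=c(S)$. The function $t\mapsto B(t)+\epsilon-D_t(S)$ is negative on $(0,c)$ and zero at $c$, so $B'(c)\ge|S|$. By Lemma 2,
$$1-f(S)+\lambda c|S|=B(c)+\epsilon-(1-\lambda)c|S|\ge U(c)+\epsilon.$$
Lemma 1 then supplies a flip with $D_c(S')\le D_c(S)-\Delta$. We have $|S'|\le k$ and $c(S')\le c$, and thus $\Phi(S')\le D_c(S')\le\Phi(S)-\Delta$. □

### 3.2 Linear Speedup With and Without Synchronization

We now use the waiting-time argument of Qian *et al.* [2016], with $\Phi$ in place of their count of greedy steps. The asynchronous version can use more processors because they draw their parents independently.

**Theorem 1.** *On every $\lambda$-regular instance and for every $\epsilon>0$, let $T$ be the time until the archive contains a set with $|S|\le k$ and $f(S)\ge(\alpha(\lambda)-\epsilon)\cdot OPT$. Then*

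(1) *for POSS, $\mathbb E[T]\le10ek^2n/\epsilon$ iterations;*

(2) *for PPOSS, $\mathbb E[T]\le\frac{10k^2}\epsilon\big(1+\frac{en}N\big)$ iterations;*

(3) *for PPOSS-asy under any schedule allowed in Section 2.1, $\mathbb E[T]\le\frac{10k}\epsilon\big(1+\frac{2ekn}N\big)$ units of time.*

*Such a set is present at all later times.*

*Proof.* We may assume $\epsilon<\alpha$ and $OPT=1$. A set of size at most $k$ is rejected or removed only in favor of a set that weakly dominates it. This proves the last statement, and shows that $\Phi_{\min}=\min_{S\in P}\Phi(S)$ never increases.

The target is reached once $\Phi_{\min}\le1-\alpha+\epsilon$. Starting from 1, the number of decreases by $\Delta$ that this requires is at most
$$\lceil(\alpha-\epsilon)/\Delta\rceil\le\lambda/\Delta=5k/\epsilon.$$
Until the target is reached, Lemma 3 provides a good flip for a minimizer of $\Phi$ in $P$. This parent is drawn with probability at least $1/(2k)$. An offspring makes exactly that flip with probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. This proves (1).

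We have $1-(1-p)^N\ge Np/(1+Np)$ for $p\in[0,1]$. An iteration of PPOSS therefore succeeds with probability at least $\frac1{2k}(1+\frac{en}N)^{-1}$, which proves (2).

For (3), divide time into windows of length 2, and let $\phi$ be the value of $\Phi_{\min}$ when a window opens. Every processor starts a cycle in the first half of the window and completes it within the window. Take the first such cycle of each processor, ordered by starting time. At each start, $\Phi_{\min}\le\phi$. Unless the target has been reached, the cycle thus generates an offspring of potential at most $\phi-\Delta$ with conditional probability at least $1/(2ekn)$.

Once such an offspring is processed, $\Phi_{\min}\le\phi-\Delta$, whatever happened to the archive in the meantime. A window therefore achieves this decrease, or the target, with probability at least $(1+2ekn/N)^{-1}$. □

## 4 The Guarantee is Tight and the Greedy Algorithm Misses It

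The hard instances consist of *decoy* variables and a hidden set $O$ of $k$ variables. Along the path that the algorithm follows, a variable of $O$ is always slightly less useful than the next decoy.

We first describe that path. Let $g_0=\sqrt{\lambda\alpha}/x$. For $s\ge0$, let $g=g(s)\in(0,g_0]$ be the unique solution of
$$sg=\frac2{1+\lambda}\Big(1-(g/g_0)^{\nu-1}\Big).$$
Differentiation gives $g^2=-\nu g'(1-\lambda sg)$, where $\lambda sg<1$. Hence $g$ is smooth, $g'<0$ and $(sg)'>0$. It also follows, by differentiating both sides, that
$$a(s):=\int_0^sg(t)^2dt=2(g_0-g)+\lambda sg^2.\tag{7}$$
In particular, $2g_0-a(s)\ge g(s)$.

By Eq. (5), $g(1)=\sqrt{\lambda\alpha}=xg_0$. Using $1-\alpha=x^\nu$ and Eq. (5) again, we get
$$a(1)-\alpha(2g_0-\lambda)=2g(1)\Big[x^{\nu-1}-1+\frac{1+\lambda}2g(1)\Big]=0.\tag{8}$$
We will give $sk$ decoys a value close to $ka(s)$, and give $O$ a value close to $k(2g_0-\lambda)$ or more.

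### 4.1 Hiding a Good Subset

Choose a small $\eta\in(0,1/2)$ with $4\eta<g(2)$, and then a large even integer $M$. Put
$$A=2g_0-4\eta>a(2),\qquad\theta=1-\lambda-1/M>0.$$
Let $k$ be a multiple of $M$. There are $2k$ *slots*, divided into $2M$ consecutive *blocks* of $k/M$ slots. Each slot has $L$ decoy variables, so $n=2kL+k$.

For $\beta=(\beta_D,\beta_O)$, let $y_i$ be the sum of the coefficients in slot $i$. Let $\bar y\in\mathbb R^{2M}$ list the block averages of $y$, and let $z$ be the average of $\beta_O$. We write $|v|^2=\frac1M\sum_jv_j^2$ for $v\in\mathbb R^{2M}$, so that $k|\bar y|^2\le\|y\|^2$. Finally, put
$$Q=\theta\|y\|^2+(1-\theta)\|\beta_D\|^2.$$

**Lemma 4.** *Let $H:\mathbb R^{2M}\to\mathbb R$ be concave with Lipschitz gradient and $H(0)=0$. There is a constant $K$ such that, for all large multiples $k$ of $M$ and all $L$, some function $\ell$ satisfies Eqs. (1) and (2) without any sparsity restriction and has the following properties.*

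(1) *$OPT\ge k(1-\eta)(A-\lambda-1/M)$.*

(2) *Let $|S|\le2k$ and $|S\cap O|\le\delta k$, where $K\sqrt\delta\le1/2$. Then the maximizer on $S$ has $|z|\le K\sqrt\delta$, and in a neighborhood of it*
$$\ell(\beta)=k\Big[Az+(1-z)H\Big(\frac{\bar y}{1-z}\Big)-\frac{\theta z}{1-z}|\bar y|^2+\theta z^2\Big]-Q-\|\beta_O\|^2.\tag{9}$$

(3) *If $S$ consists of at most $2k$ decoys, then $f(S)$ is the maximum of $kH(\bar y)-Q$ on $S$. At the maximizer, every partial derivative of $\ell$ in $O$ equals*
$$p(S)=A-f(S)/k+Q/k-\theta|\bar y|^2\ge A-f(S)/k.$$
*Adding one variable of $O$ gains at most $p(S)^2/(4(1-1/k))$.*

*Proof.* The function
$$\Gamma(v,z)=Az+(1-z)H\Big(\frac v{1-z}\Big)-\frac{\theta|v|^2}{1-z}$$
is concave on $z<1$, because the perspective of a concave function is concave. Its gradient is locally Lipschitz.

We first extend it from the box $\{\|v\|_\infty\le R,\ |z|\le1-\eta\}$, where $R$ is chosen below. Let $r$ be the distance to the box, and put $\Xi=K_1-K_2r^2$. Choose the constants so that $\Xi\ge\Gamma+1$ on the box and $\Xi\le\Gamma-1$ where $\eta/4\le r\le\eta/2$.

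Let $\zeta(t)=|t|$ for $|t|\ge1$ and $\zeta(t)=(1+t^2)/2$ otherwise. The smoothed minimum $(u+w-\zeta(u-w))/2$ is concave and nondecreasing in $u$ and $w$. Let $\tilde\Gamma$ be the smoothed minimum of $\Gamma$ and $\Xi$ where $r\le\eta/2$, and let it equal $\Xi$ elsewhere. Then $\tilde\Gamma$ is concave, has a globally Lipschitz gradient, and equals $\Gamma$ on the box.

Define
$$\ell(\beta)=k\tilde\Gamma(\bar y,z)-\theta\big(\|y\|^2-k|\bar y|^2\big)-\theta\big(\|\beta_O\|^2-kz^2\big)-(1-\theta)\|\beta\|^2.$$
On the box, this is Eq. (9). The two bracketed quadratic forms are positive semidefinite, so $\ell+(\lambda+1/M)\|\beta\|^2$ is concave.

Changing one coefficient by $t$ moves $(\bar y,z)$ by at most $M|t|/k$. The term $k\tilde\Gamma$ therefore contributes $O(t^2/k)$ to the remainder in Eq. (2), and the other terms contribute at most $t^2$. Hence Eqs. (1) and (2) hold with $\sigma=1+O(1/k)$ once $k$ is large, independently of $L$.

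Property (1) follows by setting $\beta_D=0$ and all coefficients in $O$ to $1-\eta$.

For (2), the entries of $\nabla\ell(0)$ are bounded by a constant $K_0$ that does not depend on $k$, $L$ or $R$. A maximizer on $S$ satisfies
$$0\le\ell(\beta)\le K_0\sqrt{2k}\,\|\beta\|-\lambda\|\beta\|^2.$$
Thus $\|\beta\|\le K_0\sqrt{2k}/\lambda$. This gives $\|\bar y\|_\infty\le2MK_0/\lambda$ and $|z|\le K_0\sqrt{2\delta}/\lambda$. Take $R=1+2MK_0/\lambda$ and $K=\sqrt2K_0/\lambda$.

For (3), Eq. (9) at $z=0$ is the concave function $kH(\bar y)-Q$, whose local maxima are global. Stationarity under scaling of $\beta$ gives $k\langle\nabla H(\bar y),\bar y\rangle=2Q$. A partial derivative of Eq. (9) in $O$ is then
$$A-H(\bar y)+\langle\nabla H(\bar y),\bar y\rangle-\theta|\bar y|^2=p(S).$$
Finally, $\ell+\|\beta_O\|^2-\theta kz^2$ is concave. Its tangent plane shows that a new variable of $O$ with coefficient $t$ gains at most $p(S)t-(1-1/k)t^2$, however the other coefficients on $S$ are changed. □

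### 4.2 Polynomially Many Processors Do Not Help

With $n^{3k-1}$ processors, PPOSS finds an optimal subset in $O(1)$ expected iterations [Qian *et al.*, 2016]. The next theorem shows that an exponent linear in $k$ is needed even to improve on $\alpha(\lambda)$. It includes POSS as the case $N=1$.

**Theorem 2.** *For all $\lambda\in(0,1)$ and $\epsilon>0$, there is $\delta>0$ with the following property. For infinitely many $k$, there are $\lambda$-regular instances with this $k$ and $n\to\infty$ on which PPOSS, run for $T$ iterations on $N$ processors with $NT\le n^{\delta k}$, returns a set of value at most $(\alpha(\lambda)+\epsilon)\cdot OPT$ with probability $1-o(1)$.*

*Proof.* We choose $\eta$ small, $M$ large, $\delta$ small and $k$ large, in this order, and then let $L\to\infty$.

**The instance.** Define $\psi$ by $\psi(0)=0$ and $\psi'(sg(s))=2g(s)$ for $s\in[0,2]$, and extend it along its tangents at both ends. It is concave with Lipschitz derivative. Differentiation shows that $\psi(sg)=a(s)+sg^2$. Thus, for $s\in[0,2]$ and $g=g(s)$,
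$$\psi(u)\le a(s)-sg^2+2gu,\quad\text{with equality at }u=sg.\tag{10}$$
In particular, $\max_u[\psi(u)-u^2/s]=a(s)$ for $s>0$.

Give each slot $i$ in the $j$-th block the weight $w_i=1-j/M^2$. Apply Lemma 4 with $H(\bar y)=\psi(\sum_iw_iy_i/k)$. As a function of $\bar y$, this does not depend on $k$.

**Sets of decoys.** Suppose that $S$ contains $n_i$ decoys from slot $i$. For given $y$, the least value of $Q$ is $\sum_{n_i>0}y_i^2/\varphi(n_i)$, where $\varphi(m)=m/(\theta m+1-\theta)$. If $S$ has at most $2k$ decoys and nothing else, then
$$f(S)=k\,a\Big(\frac1k\sum_iw_i^2\varphi(n_i)\Big).$$
We have $\varphi(1)=1$, and each later increment of $\varphi$ is at most $(1-\theta)/(1+\theta)$, which is below $1-6/M$ for large $M$. So for any weights in $[1-3/M,1]$, the sum above is maximized over $t\le2k$ decoys exactly by taking one from each of $t$ heaviest slots.

Call such a set for the weights $w$ a *leading set*. Its value is $h(t)=ka(W_t/k)$, where $W_t=\sum_{i\le t}w_i^2$. The function $h$ is strictly increasing. By Eq. (8) and Lemma 4(1), for small $\eta$ and large $M$,
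$$h(k)\le ka(1)\le(\alpha+\epsilon)\cdot OPT.$$

**A few hidden variables do not help.** Let $|S|=t<2k$ and $1\le j=|S\cap O|\le\delta k$. We claim that
$$f(S)<h(t).\tag{11}$$
Let $\beta$ be the maximizer on $S$. Concavity at the maximizer on $S\setminus O$ gives
$$0\le f(S)-f(S\setminus O)\le p(S\setminus O)\,kz.$$
Since $p(S\setminus O)\ge A-a(2)>0$, we have $z\ge0$. By Lemma 4(2), $z\le1/M^2$ for small $\delta$.

Put $s=W_t/k$ and $g=g(s)$. Let $m$ be the largest multiple of $k/M$ that does not exceed $t$. The vector with entries $gw_i$ for $i\le m$, and 0 elsewhere, is constant on blocks. Expanding its squared distance from the block-averaged version of $y$ gives
$$k|\bar y|^2\ge2g\sum_{i\le m}w_iy_i-g^2W_m.$$
Insert this, Eq. (10), $z/(1-z)\ge z$ and $\|\beta_O\|^2\ge(kz)^2/j$ into Eq. (9). With $w_i'=(1-\theta z)w_i$ for $i\le m$ and $w_i'=w_i$ otherwise, we obtain
$$f(S)\le kAz+k(1-z)\big(a(s)-sg^2\big)+\theta zg^2W_m+\Big[2g\sum_iw_i'y_i-Q\Big]+kz^2-\frac{(kz)^2}j.$$
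The weights $w'$ are nonincreasing and lie in $[1-3/M,1]$. The bracket is therefore at most
$$g^2\sum_iw_i'^2\varphi(n_i)\le g^2\sum_{i\le t-j}w_i'^2\le g^2\big[W_t-(2\theta z-z^2)W_m-j(1-6/M)\big].$$

We now collect terms. Those that involve neither $z$ nor $j$ add up to $ka(s)=h(t)$. By $W_m/k\ge s-1/M$ and Eq. (7), the coefficient of $kz$ is
$$A-a(s)+sg^2-\theta g^2W_m/k\le2g-4\eta+3g_0^2/M\le2(g-\eta).$$
The terms quadratic in $z$ add up to at most $-(1-\delta')(kz)^2/j$, where $\delta'=(2g_0^2+1)\delta$. Maximizing over $kz$ gives
$$f(S)\le h(t)-j\Big[g^2(1-6/M)-\frac{(g-\eta)^2}{1-\delta'}\Big].$$
For large $M$ and small $\delta$, the last bracket is positive for all $g\in[g(2),g_0]$. This proves Eq. (11).

**The run.** Call the archive *settled* if it contains a leading set of every size $0,\dots,2k-1$. An offspring flips more than $\delta k$ variables of $O$ with probability at most $2^kn^{-\lfloor\delta k\rfloor-1}$. With probability $1-o(1)$, this never happens in the run. On that event, Eq. (11) shows that a settled archive stays settled, and its output has value $h(k)$. It remains to treat the beginning of the run.

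Suppose that $N\le n^{1/4}$. With probability $1-o(1)$, no variable of $O$ is flipped in the first $n^{1/4}$ iterations. Until such a flip occurs, the output has value at most $h(k)$, and a leading set can be replaced only by a leading set of the same size. If the archive is not settled, its leading sets cover the sizes $0,\dots,t$ but not $t+1$, for some $t$. An iteration supplies that size with probability at least
$$\frac1{2k}\cdot\frac L{en}\ge\frac1{6ek^2}.$$
As $k$ is fixed, Markov's inequality shows that the archive settles within $n^{1/4}$ iterations with probability $1-o(1)$.

Suppose instead that $N>n^{1/4}$. For each $t<2k$, an offspring of $\emptyset$ is a leading set of size $t$ with probability bounded below by a constant depending only on $k$. With probability $1-o(1)$, all these sizes are produced in the first iteration. By Eq. (11), the archive is settled when that iteration ends. □

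### 4.3 The Greedy Algorithm is Strictly Worse

Lemma 1 relies on the fact that variables with small coefficients can be deleted. The greedy algorithm must keep them. We exploit this by making the coefficients of its early choices shrink faster than those of its later ones.

**Theorem 3.** *For every $\lambda\in(0,1)$, the following statements hold for infinitely many $k$, however the greedy algorithm breaks ties.*

(1) *There is a $\lambda$-regular instance on which its ratio is at most $\alpha'$, where $\alpha'<\alpha(\lambda)$ depends only on $\lambda$.*

(2) *There is a sparse regression instance with $\lambda_{\min}(C)\ge\lambda$ on which its ratio is at most $18/19$.*

*Proof.* (1) Choose a small $\kappa>0$ and then a much smaller $\xi>0$. Write $\hat g=g(1/2)$. For $s\in[0,1]$, let $s_1=\min\{s,1/2\}$ and $s_2=s-s_1$, and define
$$G(s)=g(s)-\xi s_2,\qquad q(s)=\begin{cases}(G(s)+\kappa\hat g)/(1+\kappa),&s\le1/2,\\G(s),&s\ge1/2,\end{cases}$$
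$$r(s)=(1+\kappa)q(s)-\kappa\hat g,\qquad u(s)=(1+\kappa)s_1r(s)+s_2q(s).$$
The function $q$ is strictly decreasing and Lipschitz. On each half of $[0,1]$, we have $u'=(sg)'+O(\kappa+\xi)$, which is positive and bounded away from 0. Thus $\psi(0)=0$ and $\psi'(u(s))=2q(s)$ define a concave function with Lipschitz derivative, which we extend along its end tangents.

Take $L=1$, and call the first $k/2$ decoys *early*. Let $Y_1$ and $Y_2$ be the sums of the early and of the other decoy coefficients, each divided by $k$. Apply Lemma 4 with
$$H=\psi\big((1+\kappa)Y_1+Y_2\big)-2\kappa\hat gY_1.$$

Let $S_t$ consist of the first $t\le k$ decoys, and put $s=t/k$. The stationarity equations on $S_t$ are solved by the coefficient $r(s)>0$ on early decoys and $q(s)>0$ on the others. With $E(s)=s_1r^2+s_2q^2$, we get
$$f(S_t)/k=\psi(u)-2qu+E=\int_0^sG^2=:\tilde a(s).$$
The second equality follows by differentiation, since the terms containing $q'$ cancel.

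We show that the greedy algorithm can follow $S_0,S_1,\dots,S_k$. The tangent of $\psi$ at $u(s)$ bounds the value of any set with $t_1$ early and $t_2$ other decoys by
$$k(\psi(u)-2qu)+t_1r^2+t_2q^2.$$
For $t\le k/2$ we have $r\ge q$, so replacing an early decoy of $S_t$ by a later one cannot increase the value. The value strictly decreases: either $r>q$, or $s=1/2$ and the replacement moves the argument of $\psi$ away from the point of tangency. After step $k/2$, the remaining decoys are interchangeable.

We must also rule out variables of $O$. For $s\ge1/2$,
$$r=G-\kappa(\hat g-G)\le g-\Omega(\kappa)s_2.$$
Hence, on all of $[0,1]$, we have $E\le sg^2-\Omega(\kappa)s_2$ and $\tilde a\ge a-O(\xi)s_2$, with constants depending only on $\lambda$. If $\xi$ is small enough compared with $\kappa$, Eq. (7) gives
$$2g_0-\tilde a(s)+\lambda E(s)\le2G(s).$$
At most one block is partly used by $S_t$, so $Q/k=E$ and $|\bar y|^2=E-O(1/M)$. By Lemma 4(3), for large $M$,
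$$0<p(S_t)\le2G-4\eta+O(1/M)\le2(G-\eta).$$
A variable of $O$ thus gains at most $(G-\eta)^2/(1-1/k)$. The next decoy gains $G^2-O(1/k)$, which is larger for large $k$.

The only ties are between interchangeable decoys, whose entering coefficients are positive. Add to $\ell$ a linear term $\sum_i\tau_iy_i$ with sufficiently small $\tau_1>\tau_2>\dots>0$. This preserves regularity and breaks those ties in the order of the indices.

The output is then $S_k$, with value arbitrarily close to $k\tilde a(1)$. We have $\tilde a(1)<a(1)=\alpha(2g_0-\lambda)$, and this gap does not depend on $\eta$ or $M$. Lemma 4(1), with $\eta$ and $1/M$ small enough, completes the proof.

(2) Let $8\mid k$. Take $k/8$ decoys with $(b_i,m_i)=(6/5,2)$ and $k$ other variables with $(b_i,m_i)=(1,1)$. For orthonormal random variables $e_0,e_1,\dots$ of mean zero, let the $i$-th variable be $e_i+m_ie_0/\sqrt k$ and the response be $\sum_ib_ie_i$. Normalize all of them to variance 1. Then $\lambda_{\min}(C)\ge1/(1+4/k)\ge\lambda$ for large $k$. Up to a common factor,
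$$f(S)=\min_{v\in\mathbb R}\Big[kv^2+\sum_{i\in S}(b_i-m_iv)^2\Big].$$

For $t\le k/8$ decoys, the minimizer is $v=12t/(5k+20t)\le1/5$. At this point, $6/5-2v\ge1-v>0$. Replacing a decoy by another variable does not raise the bracket at $v$, and it makes the derivative there nonzero. The replacement therefore strictly lowers $f$.

So the greedy algorithm takes all the decoys first. Its final value is
$$k\min_v\Big[v^2+\tfrac18\big(\tfrac65-2v\big)^2+\tfrac78(1-v)^2\Big]=\frac{9k}{19},$$
while the $k$ other variables have value $k/2$. □

For $\lambda\ge0.98$, Eq. (4) gives $\alpha(\lambda)>0.96>18/19$. In this range, Pareto optimization has a strictly better worst-case ratio on sparse regression itself. As $\lambda\to1$, its loss $1-\alpha(\lambda)\le2(1-\lambda)$ vanishes, whereas the worst-case loss of the greedy algorithm stays at least $1/19$.

## 5 Conclusion

On $\lambda$-regular instances, the worst-case ratio of POSS and PPOSS with polynomially many evaluations is exactly $\alpha(\lambda)$, and that of the greedy algorithm is strictly smaller. For fixed accuracy, the better ratio needs only a constant multiple of the usual iteration budget, and asynchronous execution with atomic archive access preserves it. The new guarantee complements the bound $1-e^{-\gamma}$, which can be stronger on an instance where $\gamma$ is much larger than $\lambda$.

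The instances of Theorem 2 are not quadratic, so the exact ratio of POSS on least squares alone is not determined here. We have not computed the size of the gap in Theorem 3(1), and we do not claim that $\alpha(\lambda)$ is optimal among all polynomial-time algorithms.
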